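# Hierarchical Concept Learning from the Fewest Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivest and Sloan showed that any boolean circuit can be learned reliably and probably usefully from a teacher who devotes one lesson to each gate. For a circuit with $n$ inputs and $s$ gates, and at constant confidence, their learner draws $\Theta(s^2N^2\log N/\varepsilon)$ examples, where $N=n+s$. We show that the true cost is $\Theta(sN^2\log s/\varepsilon)$. The upper bound is attained in polynomial time, and the lower bound holds for learners of unlimited power. We then show that a learner who needs only an approximately correct circuit can find one in polynomial time from $O((s^2/\varepsilon)\log^2(N/\varepsilon))$ examples. The exponent 2 is optimal if one-way functions exist. Finally, we raise the tolerable rate of malicious noise from order $\varepsilon/sN^2$ to order $\varepsilon/N^2$ for reliable learning, which is optimal, and to order $\varepsilon/s$ for approximate learning.

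## 1. INTRODUCTION

If one-way functions exist, polynomial-size circuits cannot be learned efficiently from random examples alone [7, 11, 20]. Rivest and Sloan [19] showed that a teacher can remove this obstacle by presenting the gates one at a time, each through its own random examples. Their learner is also *reliable*: its output may decline to classify an instance, but it never gives a wrong answer.

The price is a long course of instruction. When the number of gates is at least the number of inputs, the number of examples they use grows as the fourth power of the circuit size. In this paper we determine how much of that price must be paid. The right power is the third for reliable learning. For efficient learning without reliability it is the second, assuming one-way functions.

### 1.1. Earlier Work

Several lines of research bear on the question.

- Reliable learning of a single concept has been studied by Kivinen [17], by El-Yaniv and Wiener [6], and in an online form by Li *et al.* [18]. Hanneke [10] showed that after $m$ examples, with probability $1-\delta$, the consistent concepts disagree on a set of weight $O((\mathfrak s+\log(1/\delta))/m)$. Here $\mathfrak s$, the star number, is at most the size of the class. Applied to each lesson, this removes a logarithm from the bound of [19]. That is the best bound we know how to obtain from earlier work.

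- Deng *et al.* [3] learn hierarchies of more general modules, each from its own examples. Their error bound grows exponentially with the depth of the hierarchy.

- Daniely [2], and work on chain-of-thought learning such as that of Joshi *et al.* [14], handle deep computations when every example carries all the intermediate values. In the model of [19] an example carries one label.

### 1.2. Review of the Model

The instance space is $X=\{0,1\}^n$, with an arbitrary unknown distribution $\mathbf P$. The teacher holds a straight-line program with lines $y_1,\dots,y_s$. Line $y_i$ is the conjunction or disjunction of two literals over $x_1,\dots,x_n,y_1,\dots,y_{i-1}$. The literals may share a variable, so constants are allowed. The target concept is $y_s$.

The learner is given $n,s,\varepsilon,\delta$. In lesson $i$ it may draw independent examples $(x,y_i(x))$ with $x\sim\mathbf P$. It decides when to go on to the next lesson. It may keep the examples it has seen, but it cannot return for more. (Our lower bounds hold even if it can.)

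**DEFINITION.** A program with outputs 0, 1, and "I don't know" is *reliable* if on every $x\in X$ it outputs either $y_s(x)$ or "I don't know." It is *useful* if it says "I don't know" on a set of weight less than $\varepsilon$. A learner *reliably and probably usefully learns* if its output is always reliable and is useful with probability at least $1-\delta$. A learner *pac learns* if, with probability at least $1-\delta$, it outputs a circuit that differs from $y_s$ on weight at most $\varepsilon$.

These guarantees must hold for every $\mathbf P$ and every program the teacher might hold.

### 1.3. The New Bounds

Write $N=n+s$. Table I gives our results for $\delta=1/4$, omitting constant factors. Its first row improves the main theorem of [19] (Theorem 2 there), and its second row improves Corollary 1 there.

**TABLE I**

| | Rivest and Sloan | This paper | Limit |
|---|---|---|---|
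| Examples, reliable | $s^2N^2\log N/\varepsilon$ | $sN^2\log s/\varepsilon$ (Thm. 1) | the same (Thm. 2) |
| Examples, pac | $s^2N^2\log N/\varepsilon$ | $s^2\log^2(N/\varepsilon)/\varepsilon$ (Thm. 3) | $s^{2-\gamma}/\varepsilon$ (Thm. 4) |
| Malicious noise rate, reliable | $\varepsilon/sN^2$ | $\varepsilon/N^2$ (Thm. 5) | the same (Thm. 5) |
| Malicious noise rate, pac | $\varepsilon/sN^2$ | $\varepsilon/s$ (Thm. 6) | $\varepsilon/s^{1-\gamma}$ (Thm. 6) |

With [10], the earlier bound in the first two rows becomes $s^2N^2/\varepsilon$. The limits on reliable learning are unconditional. The limits on pac learning hold for every $\gamma>0$, apply to polynomial-time learners, and assume one-way functions.

## 2. HOW TO LEARN FROM FEWER EXAMPLES: SKETCH

### 2.1. Notation

Let $G_i$ be the set of formulas that could be line $i$, with equivalent formulas identified, and let $g_i\in G_i$ be the true one. Then $G_1\subseteq\dots\subseteq G_s$. Put $K=|G_s|$. There are $4v^2-2v+2$ such formulas on $v$ variables, so
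$$s^2\le K\le 4N^2 .$$
For $f\in G_s$, let $f^*(x)$ be the value of $f$ when every $y_j$ is given its true value $y_j(x)$. Thus $g_i^*=y_i$.

We use the following standard tail bounds.

**LEMMA 1.** *Let $\hat p$ be the fraction of successes in $m$ independent trials with success probability $p$, and let $\theta\ge0$. Each of the events $\hat p\ge 2p+\theta$ and $\hat p\le p/2-\theta$ has probability at most $e^{-\theta m}$. The event $|\hat p-p|\ge\theta$ has probability at most $2e^{-2\theta^2m}$.*

*Proof.* For the first two, apply Markov's inequality using $\mathbf E e^{m\hat p}\le e^{2pm}$ and $\mathbf E e^{-m\hat p}\le e^{-pm/2}$. The last is Hoeffding's inequality [13]. ∎

### 2.2. High Level View of the Two Learners

The learner of [19] keeps, for each line, all the formulas consistent with the lesson, and it abstains wherever they disagree. The analysis allots weight $\varepsilon/sK$ to each pair of a lesson and a formula.

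But the lessons draw on a common stock of formulas. If two formulas survive the same lesson, the learner abstains wherever they differ. From then on they are interchangeable, and one of them can be *retired*. A formula is retired only once, so all the lists together have length $O(K)$ rather than $sK$. We then analyze the whole course at once, and never divide $\varepsilon$ among the lessons.

Our pac learner commits to one formula per line, so it makes mistakes that it cannot recognize. Those mistakes can make the true formula for a later line look worse than a false one, and errors may then compound with depth. To prevent this, the learner *audits* each region on which two candidates disagree, using examples saved from earlier lessons. If an earlier line is wrong on a constant fraction of the region, the region is set aside. Its weight is charged to mistakes already made, and no mistake is charged twice. In the regions that remain, the true formula cannot lose by much to any rival.

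## 3. DETAILED SPECIFICATION OF THE RELIABLE LEARNER

### 3.1. Learning the Target Concept

The learner builds sets $F_i\subseteq G_i$, which are used as in [19]. Given $x$, evaluate all the formulas of $F_1$. If they agree, take their common value as $y_1$ and go on to $F_2$, and so forth. Let $L_i$ be the set of instances that pass $F_1,\dots,F_i$ without a disagreement, with $L_0=X$. The output program returns the common value of $F_s$ on $L_s$, and says "I don't know" elsewhere.

The algorithm appears in Fig. 1. Its parameter $d$ is 0 until we consider noise.

```
Algorithm Retiring Learner (m, d)

Initially every formula is active.
For i ← 1 to s do
    Draw m examples in lesson i, and discard those outside L_{i-1};
    F_i ← the active formulas of G_i that disagree with
          at most d of the remaining examples;
    If F_i is empty, halt and output the program that always abstains;
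    Keep one member of F_i active, and retire the others permanently.
Output the program defined by F_1, ..., F_s.
```
FIG. 1. Algorithm Retiring Learner.

**THEOREM 1.** *With $d=0$ and*
$$m=\left\lceil\frac{K\ln(s+1)+s\ln K+\ln(1/\delta)}{\varepsilon}\right\rceil,\tag{1}$$
*Retiring Learner reliably and probably usefully learns every program of $s$ lines. It runs in polynomial time and draws*
$$O\!\left(\frac s\varepsilon\Big(N^2\log(s+1)+\log\frac1\delta\Big)\right)$$
*examples in all.*

The true formula $g_i$ may have been retired before lesson $i$. We first check that this does no harm.

**LEMMA 2.** *Suppose that no lesson contains more than $d$ wrongly labeled examples. Then each $F_i$ is nonempty, its common value on $L_i$ is $y_i$, and*
$$L_i=\{x\in L_{i-1} : f^*(x)=y_i(x)\text{ for all }f\in F_i\}.\tag{2}$$

*Proof.* We use induction on $i$, with the following added claim. At the start of lesson $i$, every $g\in G_i$ has a *stand-in*, meaning an active $f\in G_i$ with $f^*=g^*$ on $L_{i-1}$. This is clear for $i=1$.

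On $L_{i-1}$ the learner has the true values of $y_1,\dots,y_{i-1}$, so the value it computes for $f\in G_i$ is $f^*$. The stand-in of $g_i$ therefore disagrees only with wrong labels, and it belongs to $F_i$. The three assertions for $i$ follow.

If a formula's stand-in is retired in lesson $i$, the member of $F_i$ that stays active can replace it, since the two agree on $L_i$. The formulas of $G_{i+1}\setminus G_i$ are their own stand-ins. ∎

*Proof of Theorem 1.* Reliability follows from Lemma 2. For usefulness we apply the counting argument of Blumer *et al.* [1] to all the lessons together.

Call a sequence $(F_1,\dots,F_s)$ of subsets of $G_s$ *admissible* if deleting one suitable member from each leaves pairwise disjoint sets. The learner's sequence is admissible. An admissible sequence is specified by the $s$ deleted members and by saying, for each formula, which of the remaining sets contains it, if any. So there are at most $K^s(s+1)^K$ admissible sequences.

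Fix one, define sets $L_i$ from it by (2), and put $D_i=L_{i-1}\setminus L_i$. Suppose that $\sum_i\mathbf P(D_i)=\mathbf P(X\setminus L_s)\ge\varepsilon$. The learner can produce this sequence only if, for every $i$, no example of lesson $i$ falls in $D_i$. That happens with probability
$$\prod_{i}(1-\mathbf P(D_i))^m\le e^{-\varepsilon m}.$$
Hence the output fails to be useful with probability at most $K^s(s+1)^Ke^{-\varepsilon m}\le\delta$.

The bound on examples follows from $s\ln K\le K\le4N^2$. Finally,
$$\sum_i|F_i|\le K+s\le 2K,\tag{3}$$
so each example costs $O(K)$ formula evaluations. ∎

*Remark.* The learner need not be told $s$. For the lessons with $2^{r-1}\le i<2^r$, use (1) with $2^r$, $\varepsilon/2r^2$, and $\delta/2r^2$ in place of $s$, $\varepsilon$, and $\delta$, and with the corresponding $K$. Conditioned on the earlier lessons, the same count bounds the weight lost in this group. The number of examples grows by a factor $O(\log^2(s+1))$.

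### 3.2. A Matching Lower Bound

It is not enough to show that individual gates are expensive to learn. Only $y_s$ has to be predicted, and a late lesson can settle doubts about many early gates at once. We need a circuit in which no lesson does this.

**THEOREM 2.** *There are constants $c>0$ and $s_0$ such that the following holds for $s\ge s_0$, $n\ge4\log_2s$, $\varepsilon\le1/4$, and $\delta\le1/2$. There are a program and a distribution on which every learner that reliably and probably usefully learns programs with $n$ inputs and $s$ lines draws at least $c\,sN^2\log s/\varepsilon$ examples in expectation.*

In this range, Theorem 1 is therefore optimal up to a constant factor for all $\delta$ between $s^{-N^2}$ and $1/2$.

A *decoder* for $r$ bits computes the indicators of their $2^r$ settings. By extending prefixes one bit at a time, it can be written in at most $2^{r+1}$ lines.

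**LEMMA 3.** *Let $s$ be large and $n\ge 4\log_2 s$. For some $q\ge N/64$ there are a program of at most $s/4$ lines on at most $n/2$ inputs, and $q^2$ settings of those inputs, called cells, with this property. For each cell $z$, some conjunction $\chi_z$ of two inputs or lines is true on $z$ and false on all other cells.*

*Proof.* If $n\ge s$, take two groups of $q=\lfloor n/4\rfloor$ inputs and no lines. A cell sets exactly one input of each group to 1. If $n<s$, let $q$ be the largest power of two not exceeding $s/16$. Take two groups of $\log_2q$ inputs and a decoder for each, and let every setting be a cell. ∎

Put $Q=q^2-1$ and $\pi=4\varepsilon/Q$. Give $Q$ of the cells, called *light*, weight $\pi$ each. Give the remaining cell weight $1-4\varepsilon$.

*Proof of Theorem 2.* Let $a$ be the largest power of two not exceeding $s^{2/3}$, and let $b=\lfloor s/16a\rfloor$. Then $b=\Theta(s^{1/3})$ and $ab=\Theta(s)$. An instance $(z,w,w')$ consists of a cell $z$, distributed as above, and two uniform addresses $w,w'\in\{1,\dots,a\}$, all independent. The addresses occupy $2\log_2 a\le n/2$ inputs. Unused inputs are 0.

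*The program.* Begin with the lines of Lemma 3 and decoders for $w$ and $w'$. For each $k\le b$ add two *selectors*. The first consists of

- lines $u_{k,1},\dots,u_{k,a}$, called *slots*;
- the lines $u_{k,j}\wedge[w=j]$ for $j\le a$;
- the running disjunctions of the latter, ending with the value $u_{k,w}$.

The second is built in the same way from slots $u'_{k,j}$ and the address $w'$. The *top* lines then compute
$$y_s=\bigvee_{k\le b}\big(u_{k,w}\wedge u'_{k,w'}\big).$$
This takes at most $s/4+4a+6ab+2b\le s$ lines, and we pad at the beginning with constants. In the teacher's program every slot is the constant 0.

*When the learner must abstain.* An example in the lesson of a slot *probes* that slot. An example in the lesson of any other line of a selector probes the slot that its address picks out in that selector. Other examples probe nothing. A slot has *seen* cell $z$ if it was probed by an example with cell $z$.

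Suppose that $x=(z,w,w')$ was never drawn, and that for some $k$ neither $u_{k,w}$ nor $u'_{k,w'}$ has seen $z$. Replace these two slots by $\chi_z$. The label of an example in a selector's lesson changes only if the example has cell $z$ and probes one of the two slots. On the support of $\mathbf P$, the top lines change only at $x$. So the same run can occur with the altered program. Since $y_s(x)$ has changed from 0 to 1, the output must abstain on $x$.

*How often this happens.* Put
$$\ell=\left\lfloor\frac{\ln b}{8\pi}\right\rfloor,\qquad p=(1-\pi)^{2\ell}\ge e^{-4\pi\ell}\ge b^{-1/2}.$$
Let $M$ be the expected number of examples drawn, and suppose that $M\le ab\ell/800$. Since $ab\ell=\Theta(sN^2\log s/\varepsilon)$, it suffices to reach a contradiction.

Give each slot an infinite tape of independent random cells. To generate an example, first draw its addresses, which determine the slot it probes. Then read its cell from the next position of that slot's tape, or draw a fresh cell if it probes nothing. This gives the correct distribution. Call a slot *busy* if it is probed more than $\ell$ times. The expected number of busy slots is at most $M/\ell$.

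Independently of the run, choose $x=(z,w,w')$ uniformly among the $Qa^2$ instances with a light cell. Let $I_k$ indicate that $z$ is absent from the first $\ell$ positions of the tapes of both $u_{k,w}$ and $u'_{k,w'}$. Let $J_k$ indicate that one of these two slots is busy. Then $\sum_kI_k$ is binomial with parameters $b$ and $p$, and
$$\sum_k\mathbf EJ_k\le \frac{M}{a\ell}\le \frac b{800}.$$

Let $\phi_k$ be the average of $I_k$ over $z$, with everything else fixed. Two given light cells are both absent with probability $(1-2\pi)^{2\ell}\le p^2$. Hence $\mathbf E\phi_k^2\le p/Q+p^2\le2p^2$ for large $s$. Since $J_k$ does not depend on $z$, the Cauchy–Schwarz inequality gives
$$\sum_k\mathbf E[I_kJ_k]=\sum_k\mathbf E[\phi_kJ_k]\le\sqrt{2bp^2\cdot b/800}=bp/20 .$$
So $I=\sum_kI_k(1-J_k)$ has $\mathbf EI\ge0.95\,bp$. Also $\mathbf EI^2\le(bp)^2+bp\le1.01(bp)^2$ for large $s$. Therefore
$$\Pr[I>0]\ge(\mathbf EI)^2/\mathbf EI^2>0.89 .$$
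When $I>0$, there is a $k$ for which neither of the two slots has seen $z$.

The expected number of examples with a light cell is $4\varepsilon M$. So $x$ was drawn with probability at most $4\varepsilon M/Qa^2\le(b\ln b)/a$, which is below $0.01$ for large $s$.

Thus the output abstains on an expected fraction at least $0.88$ of the instances with a light cell. A useful output abstains on less than a quarter of them. So this expected fraction is at most $\frac12\cdot\frac14+\frac12=\frac58$, a contradiction. ∎

## 4. DETAILED SPECIFICATION OF THE PAC LEARNER

Theorem 2 shows that a reliable learner must pay the factor $N^2$. We now show that a pac learner can replace it by $s$, up to logarithms.

### 4.1. Learning $y_i$

Suppose that formulas $h_1,\dots,h_{i-1}$ have been chosen. They compute values $\hat y_1(x),\dots,\hat y_{i-1}(x)$ on all of $X$. Let $E_j=\{x:\hat y_j(x)\ne y_j(x)\}$. For $f\in G_i$, let $\hat f(x)$ be the value of $f$ on $x$ and these computed values.

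The learner maintains a *live* set $L$, represented by the list of regions removed from $X$. For $f,f'\in G_i$ define
$$R(f,f')=\{x\in L:\hat f(x)\ne\hat f'(x)\},\qquad U(f,f')=\{x\in R(f,f'):\hat f(x)\ne y_i(x)\}.$$
The region $R(f,f')$ is the disjoint union of $U(f,f')$ and $U(f',f)$.

In each lesson $j$ the learner draws an *audit sample* and a *choice sample*, each of size $m$. Their empirical distributions are $\mathbf P_j$ and $\mathbf P'_j$. The algorithm in Fig. 2 uses two quantities, both computable from the labels:
$$\sigma_j(R)=\mathbf P_j(R\cap E_j)-\tfrac1{72}\mathbf P_j(R),$$
$$\mu_i(h)=\max_{f\in G_i}\Big[\mathbf P'_i(U(h,f))-\tfrac12\mathbf P'_i(U(f,h))\Big].$$

```
Algorithm Auditing Learner (m)

L ← X;
For i ← 1 to s do
    Draw the audit sample and the choice sample of lesson i;
    Audit: for each j < i and f, f' in G_i, in a fixed order,
        test R = R(f, f') by its score σ_j(R);
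        if the test accepts, set L ← L \ R and restart the audit;
    h_i ← the first h in G_i that minimizes μ_i(h).
Output the program h_1, ..., h_s.

(After sm + 1 acceptances in all, no further tests are made.)
```
FIG. 2. Algorithm Auditing Learner.

The audit loop resembles that of multicalibration [12]. The removal of regions of disagreement resembles the selective classifier of [8], and the choice by pairwise comparison is in the style of [4].

We specify the test in Section 4.2. The next two lemmas hold whatever its verdicts are. With $L$ taken at the moment $h_i$ is chosen, put
$$W_i=U(h_i,g_i),\qquad \Delta_{ij}=\max_{R=R(f,f')}\Big[\mathbf P(R\cap E_j)-\tfrac1{18}\mathbf P(R)\Big]\quad(j<i),$$
where $f,f'$ range over $G_i$. Taking $f=f'$ shows that $\Delta_{ij}\ge0$. Let $W=\bigcup_iW_i$. Let $A_j$ be the union of the regions removed, during the whole run, by tests with index $j$.

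**LEMMA 4.** *Outside $W\cup\bigcup_jA_j$, every line is computed correctly. Moreover, $\sum_j\mathbf P(A_j\cap E_j)\le\mathbf P(W)$.*

*Proof.* Suppose $x\in E_j$ is live when $h_j$ is chosen. Let $i\le j$ be least with $x\in E_i$. Then $\hat g_i(x)=y_i(x)\ne\hat h_i(x)$, and $x$ was live when $h_i$ was chosen. So $x\in W_i$.

This proves the first claim. Tests with index $j$ come after the choice of $h_j$, so it also proves $A_j\cap E_j\subseteq W$. The second claim follows because the $A_j$ are disjoint. ∎

**LEMMA 5.** *Suppose that when $h_i$ is chosen, every $U=U(f,f')$ satisfies $\frac12\mathbf P(U)-\theta\le\mathbf P'_i(U)\le2\mathbf P(U)+\theta$. Then*
$$\mathbf P(W_i)\le9\sum_j\Delta_{ij}+8\theta,$$
*where $j$ ranges over the at most two lines that $g_i$ reads.*

*Proof.* Write $g=g_i$ and $h=h_i$. Put $u=\mathbf P'_i(U(h,g))$ and $u'=\mathbf P'_i(U(g,h))$. Then
$$u-u'/2\le\mu_i(h)\le\mu_i(g),\qquad u'-u/2\le\mu_i(g).$$
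Adding twice the first inequality to the second gives $u\le2\mu_i(g)$. Hence $\mathbf P(W_i)\le4\mu_i(g)+2\theta$.

Let $f$ attain the maximum in $\mu_i(g)$, and put $R=R(g,f)$. Then
$$4\mu_i(g)\le8\mathbf P(U(g,f))-\mathbf P(U(f,g))+6\theta=9\mathbf P(U(g,f))-\mathbf P(R)+6\theta .$$
The true formula errs only where a line that it reads has been computed wrongly. So
$$\mathbf P(U(g,f))\le\sum_j\mathbf P(R\cap E_j)\le\sum_j\Delta_{ij}+\mathbf P(R)/9 .$$
Combining these inequalities proves the lemma. ∎

### 4.2. Learning the Target Concept

An audit sample is consulted many times, about regions that depend on its own earlier answers. Drawing a separate audit sample for each later lesson would cost a factor of $s$. We randomize the test instead. Put
$$Z=3s^2K^2m,\qquad\kappa=1+\frac1{3\ln(em)},\qquad\tau=\frac{\ln(Zm)}{m\ln\kappa}.$$
A test with score $\sigma$ accepts with probability
$$\frac{\lambda}{1+\lambda},\qquad\text{where }\lambda=\kappa^{m(\sigma-\tau)}.\tag{4}$$
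There are at most $sm+1+s$ passes through the audit loop, each of at most $sK^2$ tests. So there are at most $Z$ tests. Note also that $m\tau\ge\ln(Zm)\ge1$.

**THEOREM 3.** *With test (4), the expected weight of the instances on which Auditing Learner's output computes some line wrongly is*
$$O\big(s\log(em)\log(Nm)/m\big).$$
*Consequently, programs of $s$ lines can be pac learned in polynomial time, with a program of $s$ lines as output, from*
$$O\!\left(\frac{s^2}{\varepsilon}\log^2\frac N\varepsilon\,\log\frac2\delta\right)$$
*examples in all.*

We need to know that the audit samples remain representative. The ideas behind the next lemma come from differential privacy. Kaplan *et al.* [15] showed that threshold tests stay private when each accepted test deletes the data it involves, and a related argument appears in Gupta *et al.* [9]. Dwork *et al.* [5] used privacy to justify the reuse of a sample. We give a direct proof of the form we need.

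**LEMMA 6.** *Fix the choice samples. Let $B\subseteq X$ be any set determined by the sequence of verdicts. Then for each $j$,*
$$\mathbf E\,\mathbf P(B)\le2\,\mathbf E\,\mathbf P_j(B)+2/m,\qquad \mathbf E\,\mathbf P_j(B)\le2\,\mathbf E\,\mathbf P(B)+2/m .$$

*Proof.* The sequence $\omega$ of verdicts determines all the $h_i$ and all the regions tested. The audit samples affect only the probabilities (4). Let $S$ and $S'$ be two values of the audit samples that differ in one example, with instance $x$ in $S$ and $x'$ in $S'$.

Fix $\omega$, and consider one of its tests. Let $p$ and $p'$ be its acceptance probabilities under $S$ and $S'$. They are equal unless the region contains $x$ or $x'$. An example contributes $0$, $-1/72$, or $71/72$ to $m\sigma$, so $\lambda$ changes by a factor of at most $\kappa$. Hence
$$p'\ge p/\kappa,\qquad 1-p'\ge\frac1{1+\kappa\lambda}\ge(1+\lambda)^{-\kappa}=(1-p)^\kappa .$$
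Let $\rho_x(\omega)$ be the product of $1-p$ over the rejected tests whose region contains $x$, and define $\rho_{x'}$ likewise. Each of $x$ and $x'$ lies in at most one accepted region. Therefore
$$\Pr\nolimits_{S'}[\omega]\ge\kappa^{-2}(\rho_x\rho_{x'})^{\kappa-1}\Pr\nolimits_S[\omega].\tag{5}$$

Now run the algorithm on $S$. Consider the process that equals the reciprocal of the current partial product for $\rho_x$ while $x$ is live, and equals 0 afterwards. A test whose region contains $x$ sends it to 0 with probability $p$, and otherwise divides it by $1-p$. Other tests leave it unchanged. It is thus a nonnegative martingale starting at 1, and it ever exceeds $m$ with probability at most $1/m$. So $\Pr_S[\rho_x<1/m]\le1/m$, and the same holds for $x'$.

We have $\kappa^2m^{2(\kappa-1)}\le e^{2(\kappa-1)\ln(em)}=e^{2/3}<2$. So (5) gives, for every set $\Omega$ of verdict sequences,
$$\Pr\nolimits_S[\Omega]\le2\Pr\nolimits_{S'}[\Omega]+2/m.\tag{6}$$
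The same holds with $S$ and $S'$ exchanged.

Finally let $S$ be random, and let $x$ be the first instance of audit sample $j$. Obtain $S'$ by redrawing that example. By symmetry, $\mathbf E\,\mathbf P_j(B)$ is the probability that $x\in B$ in a run on $S$. Since $x$ is independent of $S'$, $\mathbf E\,\mathbf P(B)$ is the probability that $x\in B$ in a run on $S'$. Apply (6) in both directions to $\Omega=\{\omega:x\in B(\omega)\}$, and average. ∎

*Proof of Theorem 3.* Call a test *faulty* if it accepts with $\sigma\le0$ or rejects with $\sigma\ge2\tau$. Given the past, a test is faulty with probability at most $\kappa^{-m\tau}=1/Zm$. So with probability at least $1-1/m$, no test is faulty.

In that case each accepted region contains an audit instance. These regions are disjoint, so there are at most $sm$ of them. Thus every audit ends with a full pass of rejections.

*New mistakes.* Let $R$ attain the maximum in $\Delta_{ij}$. Its score $\sigma_j(R)$ is always at most 1, and it is at most $2\tau$ if no test is faulty. Applying Lemma 6 to $R\cap E_j$ and to $R$ gives
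$$\mathbf E\Delta_{ij}\le2\,\mathbf E\,\mathbf P_j(R\cap E_j)-\tfrac1{36}\mathbf E\,\mathbf P_j(R)+\frac3m=2\,\mathbf E\sigma_j(R)+\frac3m\le4\tau+\frac5m\le9\tau .$$
Choice sample $i$ is independent of the sets $U(f,f')$ on which it is used. By Lemma 1, the hypothesis of Lemma 5 with $\theta=\tau$ fails with probability at most $2K^2e^{-m\tau}\le1/m$. Therefore
$$\mathbf E\,\mathbf P(W_i)\le162\tau+8\tau+1/m\le171\tau .$$

*Removed regions.* If no test is faulty, then $\mathbf P_j(A_j)\le72\,\mathbf P_j(A_j\cap E_j)$. Applying Lemma 6 to $A_j$ and to $A_j\cap E_j$ gives
$$\mathbf E\,\mathbf P(A_j)\le144\,\mathbf E\,\mathbf P_j(A_j\cap E_j)+4/m\le288\,\mathbf E\,\mathbf P(A_j\cap E_j)+292/m .$$

By Lemma 4, the expected weight on which some line is wrong is at most
$$289\,\mathbf E\,\mathbf P(W)+292s/m=O(s\tau).$$
This is the first assertion. The probabilities (4) need only be computed to within $1/Zm$, which adds at most $1/m$ to the bound. So the running time is polynomial.

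For the second assertion, take $m=O((s/\varepsilon)\log^2(N/\varepsilon))$ so that the expected error is at most $\varepsilon/20$. Run $r=\lceil\log_2(2/\delta)\rceil$ independent copies side by side. With probability at least $1-\delta/2$, one of them has error at most $\varepsilon/10$.

Draw $\lceil(10/\varepsilon)\ln(4r/\delta)\rceil$ more examples in the last lesson, and output the copy that does best on them. Apply Lemma 1 with $\theta=\varepsilon/10$. Except with further probability $\delta/2$, the winner has empirical error at most $0.3\varepsilon$ and true error at most $0.8\varepsilon$. ∎

### 4.3. The Exponent Cannot Be Lowered

A learner with unlimited time can pac learn from $O((s\log N+\log(1/\delta))/\varepsilon)$ examples of the last lesson alone [1]. A nearly quadratic lower bound must therefore be computational.

We use the following result [7, 11]. If one-way functions exist, there is a polynomial-time computable family $\Phi_k:\{0,1\}^\ell\to\{0,1\}$, with $k\in\{0,1\}^\ell$, that is *pseudorandom*. That is, no probabilistic polynomial-time oracle algorithm distinguishes $\Phi_k$, for random $k$, from a random function with nonnegligible advantage.

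**THEOREM 4.** *Assume that one-way functions exist. Fix $\gamma>0$ and $\delta=1/4$. Let $1/\varepsilon\ge8$ be an integer constant or an integer polynomial in $s$. No polynomial-time learner pac learns all programs with $n\le s$ from at most $s^{2-\gamma}/\varepsilon$ examples for all large $s$.*

*Proof.* Pad the programs for the $\Phi_k$ to a common length polynomial in $\ell$. Let $t$ be a power of two, to be chosen below. An instance $(e,w,v)$ has three independent parts: a bit $e$ with $\Pr[e=1]=8\varepsilon$, a uniform $w\in\{1,\dots,t\}$, and a uniform $v\in\{0,1\}^\ell$. A decoder computes the lines $d_j=[e=1\text{ and }w=j]$.

Choose independent random keys $k_1,\dots,k_t$. For every input and line $z$ of the program for $\Phi_{k_j}(v)$, *module* $j$ contains the lines $d_j\wedge z$ and $d_j\wedge\bar z$. By De Morgan's laws, each is a single gate applied to inputs or earlier lines. Every line of module $j$ is 0 wherever $d_j=0$. The target is the disjunction of the lines $d_j\wedge\Phi_{k_j}(v)$.

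The size is $s\le t\cdot\mathrm{poly}(\ell)$, and $n\le s$. Take $t$ within a factor of two of a sufficiently high fixed power of $\ell$, so that $t\ge s^{1-\gamma/3}$.

Suppose that the learner exists. Given an oracle $O$, choose $J\le t$ uniformly and choose the keys of the other modules. Simulate the lessons with $O$ in place of $\Phi_{k_J}$. The only examples we cannot label are those in a lesson of module $J$ that have $d_J=1$. If one occurs, or if the learner exceeds its time bound, reject. Otherwise choose a fresh $v$, and accept if the learner's output on $(1,J,v)$ equals $O(v)$.

If $O$ is a random function, we accept with probability at most $1/2+o(1)$.

If $O=\Phi_k$ for random $k$, then until it rejects, the simulation follows a true run that is independent of $J$. In that run, an example in a lesson of module $j$ has $d_j=1$ with probability $8\varepsilon/t$. So we reject early with probability at most $8s^{2-\gamma}/t^2=o(1)$. An output with error at most $\varepsilon$ errs on at most $1/8$ of the instances with $e=1$. Hence we accept with probability at least $1-\frac14-\frac18-o(1)=\frac58-o(1)$. This contradicts pseudorandomness. ∎

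## 5. NOISE

We use the model of malicious noise considered in [19]. Each example is first drawn correctly. Then, independently with probability $\nu$, an adversary replaces it by any labeled instance. The adversary knows the program, $\mathbf P$, and everything that has happened so far.

### 5.1. Reliable Learning

As in [19], we now ask that the output be both reliable and useful with probability at least $1-\delta$. Rivest and Sloan tolerate noise of order $\varepsilon/sK$.

**THEOREM 5.** (a) *Let $\nu\le\nu_0=\varepsilon/32K$. With $m=\lceil\nu_0^{-1}\ln(s(K+1)/\delta)\rceil$ and $d=3\nu_0m$, the output of Retiring Learner is reliable and useful with probability at least $1-\delta$.*

(b) *There is a constant $C$ such that no learner achieves this guarantee when $\nu\ge C\varepsilon/N^2$, provided that $s\ge s_0$, $n\ge4\log_2s$, $\varepsilon\le1/4$, and $\delta\le1/3$.*

*Proof.* (a) For $f\in G_i$ let $B_{i,f}=\{x\in L_{i-1}:f^*(x)\ne y_i(x)\}$. This set is fixed before lesson $i$ begins. By Lemma 1 with $\theta=\nu_0$, with probability at least $1-\delta$ both of the following hold in every lesson $i$:

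- At most $d$ examples are replaced.
- For each $f\in G_i$, at least $(\mathbf P(B_{i,f})/2-\nu_0)m$ of the original examples lie in $B_{i,f}$.

Lemma 2 then gives reliability. If $f\in F_i$, at most $2d$ of the original examples lie in $B_{i,f}$, so $\mathbf P(B_{i,f})\le14\nu_0$. By (2) and (3), the output abstains on weight at most $28K\nu_0<\varepsilon$.

(b) We use the method of induced distributions of Kearns and Li [16]. Take the program of Lemma 3, padded to $s$ lines with the constant 0. Let $\mathbf P$ be the distribution on cells defined after that lemma. Choose $C$ so that $\nu\ge\pi$. The adversary can imitate any lower noise rate by leaving examples unchanged. In the *base case* it changes nothing.

For a light cell $z$, consider a second case. The last line is $\chi_z$, and the distribution is $\mathbf P$ conditioned on avoiding $z$. The adversary, at rate $\pi$, supplies $z$ with its label from the base case. The examples have the same distribution in the two cases.

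In the second case the answer 0 on $z$ violates reliability, which is required on all of $X$. So in the base case, too, the output answers 0 on $z$ with probability at most $\delta$. But a reliable and useful output in the base case answers 0 on at least $3/4$ of the light cells. Averaging over $z$ gives $\frac34(1-\delta)\le\delta$, which is false for $\delta\le1/3$. ∎

### 5.2. Pac Learning

An adversary can leak information about the audit samples, so Lemma 6 is no longer available. We use a deterministic test and larger samples.

**THEOREM 6.** (a) *Let $\alpha=\varepsilon/7200s$ and $\nu\le\alpha/4$. Let Auditing Learner accept exactly when the score, computed from the labels it receives, exceeds $3\alpha$. With a suitable $m=O(\alpha^{-3}\log K+\alpha^{-2}\log(1/\delta))$, it pac learns in polynomial time.*

(b) *Under the hypotheses of Theorem 4, no polynomial-time learner pac learns at noise rate $\varepsilon/s^{1-\gamma}$, for any $0<\gamma<1$.*

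*Proof.* (a) Every estimate is the fraction of a sample that satisfies some predicate of the instance and its label. While at most $1/\alpha$ regions have been removed, that predicate is described by $O(s+1/\alpha)$ formulas. It therefore belongs to a fixed family of $K^{O(1/\alpha)}$ predicates.

By Lemma 1, with probability at least $1-\delta$ each of the $2s$ samples has two properties. Before replacement, it estimates every predicate in the family to within $\alpha/2$. Also, at most a fraction $\alpha/2$ of it is replaced. Then every estimate from the family is accurate to within $\alpha$, and every resulting score to within $2\alpha$.

An accepted region thus satisfies $\mathbf P(R\cap E_j)-\mathbf P(R)/72>\alpha$. In particular $\mathbf P(R)>\alpha$. By induction, fewer than $1/\alpha$ regions are ever removed, so the predicates stay in the family and every audit is completed. It also follows that $\mathbf P(A_j)\le72\,\mathbf P(A_j\cap E_j)$.

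The final pass of each audit shows that $\Delta_{ij}\le5\alpha$. Lemma 5 with $\theta=\alpha$ gives $\mathbf P(W_i)\le98\alpha$. By Lemma 4, the error is at most $73\cdot98\,s\alpha<\varepsilon$.

(b) Use the program of Theorem 4, and put $\beta=8\varepsilon/t$. The adversary acts at rate $\beta/(1+\beta)$, which is below $\varepsilon/s^{1-\gamma}$ for large $s$. In a lesson of module $j$, it supplies an instance drawn from $\mathbf P$ conditioned on $d_j=1$, with the wrong label. It leaves the other lessons alone.

In the lessons of module $j$, each instance with $d_j=1$ now appears equally often with either label. These lessons can be simulated without the key. The distinguisher of Theorem 4 can therefore label every example, and the same contradiction follows. ∎

## 6. SUMMARY AND CONCLUSIONS

Learning a circuit gate by gate, reliably and probably usefully, takes $\Theta(sN^2\log s/\varepsilon)$ examples, and it is possible up to a malicious noise rate of $\Theta(\varepsilon/N^2)$. Both gains over [19] come from charging each candidate formula once for the whole course. The upper-bound arguments use only that the candidate sets are nested and can be listed, so they also apply to other polynomial-size families of gates.

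The results also measure the cost of reliability. A reliable learner needs a number of examples quadratic in the number of inputs, while an efficient pac learner needs only polylogarithmically many in that parameter.

For pac learning our limits are conditional, and they determine only the exponent of $s$. We do not know whether the logarithms in Theorem 3 are necessary, or whether its bound can be reached by a learner that keeps no examples from earlier lessons.
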